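# Sharp Error Asymptotics for Resilient Detection with I.I.D. Continuous Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—A binary state is to be detected from $m$ i.i.d. measurements, any $n$ of which may be replaced by an attacker who sees the state and all the measurements. We ask which detectors attain the optimal worst-case probability of error up to a factor $1+o(1)$ as $m\to\infty$. We assume that the log-likelihood ratio has an atomless law supported on an interval, and that $2n/m$ stays below, and away from, the total variation distance between the hypotheses. When $n$ is proportional to $m$, we find the optimal probability of error including its constant, and attain it with a clipped sum whose clipping levels are tuned to the data. In this regime every detector that thresholds a sum of identical per-sensor scores loses at least an explicit factor greater than one. Under a tail condition, the formula and the detector remain valid whenever $n\to\infty$, and for light tails they also cover bounded $n$. For Gaussian measurements and $n=o(m)$, the truncated sum of Mo, Hespanha and Sinopoli is optimal up to $1+o(1)$ if and only if $n=o(\sqrt{\log m}/\log\log m)$.**

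## I. Introduction

Power, water and manufacturing systems act on reports from many networked sensors, and an intruder who takes over a few of them can make them report anything. Mo, Hespanha and Sinopoli [1] model this threat by an attacker who sees a binary state and $m$ measurements of it, and then rewrites $n$ of the measurements. For $n\ll m$ they propose a truncated sum, which discards the $n$ largest and the $n$ smallest log-likelihood ratios and adds the rest. They prove that it has the optimal error exponent when $n$ is fixed.

For fixed $n$, however, that exponent is the same as with no attacker. It does not show what the attack costs, or whether the truncated sum pays more than necessary. We therefore call a sequence of detectors *sharply optimal* if the ratio of its worst-case probability of error to the optimal one tends to one, and we ask which detectors have this property.

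We consider i.i.d. measurements whose log-likelihood ratio has an atomless law supported on an interval. We keep $2n/m$ below, and away from, the total variation distance between the hypotheses.

When $n$ is proportional to $m$, we compute the optimal probability of error up to a factor $1+o(1)$ and give a sharply optimal detector. It clips the log-likelihood ratios at two levels, each chosen from the data by a scalar optimization. Some non-additive step of this kind is necessary: we compute the best performance of all detectors that threshold a sum $\sum_i g(y_i)$, and it is strictly worse. For Gaussian measurements the loss grows without bound with the signal-to-noise ratio.

The same formula and detector cover smaller $n$ under conditions on the tails of the log-likelihood ratio. For Gaussian measurements with means $\pm A$ and unit variance, a fixed number $n$ of corrupted sensors multiplies the optimal probability of error by $(1+o(1))e^{2nA\sqrt{2\log m}}$. The truncated sum is then sharply optimal, but it stops being so once $n$ reaches the order $\sqrt{\log m}/\log\log m$.

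### Related Work

Huber [2] proved that a log-likelihood ratio sum clipped at fixed levels is exactly minimax when the observations are drawn independently from contaminated laws. Huber and Strassen [3] extended the underlying theory to capacities. Our detector is built on Huber's statistic. Theorem 3 shows that the optimality of fixed levels fails, even asymptotically, when the attacker chooses a constant fraction of the sensors after seeing the data.

Ren, Yan and Mo [4] obtain error exponents for a fixed set of compromised sensors observed over time. For attackers who see the whole sample, exponents appear in Barni and Tondi [5] and Managoli et al. [6]. Yu [7] gives large deviation, moderate deviation and central limit results for the dual transport problem. Where the error decays exponentially, these works determine its logarithm to first order. Our exponent is of their type and we do not claim it as new. To our knowledge, the factor multiplying the exponential was not known.

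Delgosha et al. [8] show that for signals of amplitude of order $m^{-1/2}$ the truncated sum matches the attack-free error when $n\le m^{1/2-\epsilon}$. Theorem 4 shows a very different picture at fixed amplitude. Vallinayagam et al. [9] compare the sample complexities of adaptive and oblivious contamination up to constant factors.

We use exponential tilting as in Bahadur and Ranga Rao [10], and Stone's local limit theorem [11], [12]. Bounding an adversarial error by a coupling is the easy half of Strassen's duality [13], used for this purpose in [14].

Section II states the problem. Section III derives the optimal probability of error and a detector attaining it. Section IV treats additive detectors, Section V treats Gaussian measurements, and Section VI concludes.

## II. Problem Formulation

The state $\theta$ equals $\pm1$ with probability $p^\pm>0$. Given $\theta$, the real measurements $y_1,\dots,y_m$ are i.i.d., with law $\mu$ if $\theta=1$ and $\nu$ if $\theta=-1$. The two laws are mutually absolutely continuous. We write $\Lambda=\log(d\mu/d\nu)$ and $\Lambda_i=\Lambda(y_i)$, and denote their total variation distance by $\Delta$.

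A detector $f:\mathbb R^m\to\{-1,1\}$ receives a vector $y'$ that differs from $y$ in at most $n$ entries. Let $Y^\pm(f)$ be the set of $y$ for which $f(y')=\pm1$ for every such $y'$. As in [1],
$$P_e(f)=p^+\big[1-\mu^m(Y^+(f))\big]+p^-\big[1-\nu^m(Y^-(f))\big],\qquad P_e^*=\inf_fP_e(f),$$
with inner measures for sets that are not measurable. The two brackets are the probabilities of a miss and of a false alarm.

The laws and priors are fixed, $n=n(m)\ge1$, and limits are taken as $m\to\infty$. Put
$$r=2n,\qquad \rho=r/m,\qquad [x]_a^b=\min\{\max\{x,a\},b\}.$$
Throughout we assume:

**(H1)** The law of $\Lambda$ has no atoms and its support is an interval.

The endpoints of this interval, possibly infinite, are $\lambda_-<0<\lambda_+$. For $0\le c<\lambda_+$ and $\lambda_-<c'\le0$ define
$$G^+(c)=\mu(\Lambda>c)-e^c\nu(\Lambda>c),\qquad \kappa^+(c)=\frac{e^c\nu(\Lambda>c)}{\mu(\Lambda>c)},$$
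$$G^-(c')=\nu(\Lambda<c')-e^{-c'}\mu(\Lambda<c'),\qquad \kappa^-(c')=\frac{e^{-c'}\mu(\Lambda<c')}{\nu(\Lambda<c')}.$$
Then $G^\pm(0)=\Delta$ and $(G^+)'(c)=-e^c\nu(\Lambda>c)$. The functions $\kappa^\pm$ are continuous with values in $(0,1)$. For small $n$ we need a tail condition:

**(H2)** $\kappa^+$ has a positive limit at $\lambda_+$, and $\kappa^-$ has a positive limit at $\lambda_-$.

*Definition 1:* The sequence $n(m)$ is *admissible* if $\limsup\rho<\Delta$ and one of the following holds:

- (a) $\liminf\rho>0$;
- (b) (H2) holds and $n\to\infty$;
- (c) (H2) holds with both limits equal to one.

*Remark 1:* Since $\kappa^+(c)=E_\mu[e^{c-\Lambda}\mid\Lambda>c]$, case (c) covers bounded $\Lambda$ and Gaussian shifts. Exponential laws with different means satisfy (H2) with one limit below one. The bound $\Delta$ is the natural one. If $\liminf\rho>\Delta$, a coordinatewise maximal coupling puts the two samples within $2n$ changes of each other with high probability, and $P_e^*\to\min(p^+,p^-)$.

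## III. Sharply Optimal Detector Design

The answer is expressed through three parameters. The next lemma, proved in the appendix, defines them.

*Lemma 1:* For $0<\rho<\Delta$ there are unique $s\in(0,1)$ and $\lambda_-<a<0<b<\lambda_+$ such that, with $\psi=[\Lambda]_a^b$ and $Z=\int e^{s\psi}d\nu$,
$$e^{-(1-s)b}G^+(b)=e^{sa}G^-(a)=\rho Z,\tag{1}$$
$$(1-s)\int\psi e^{-(1-s)\psi}d\mu+s\int\psi e^{s\psi}d\nu=0.\tag{2}$$
While $\rho$ stays away from $\Delta$, the number $s$ stays away from $0$ and $1$, and $a,b$ stay away from $0$. Each of $b\to\lambda_+$ and $a\to\lambda_-$ is equivalent to $\rho\to0$.

By (1), the tilted measures
$$d\tilde\mu=Z^{-1}e^{-(1-s)\psi}d\mu,\qquad d\tilde\nu=Z^{-1}e^{s\psi}d\nu$$
are both probability measures. Call a measurement *low* if $\Lambda<a$, *high* if $\Lambda>b$, and *middle* otherwise. The tilted measures agree on the middle class. The low, middle and high classes have probabilities of the form
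$$(q_-,\ q_0,\ q_++\rho)\ \text{ under }\tilde\mu,\qquad (q_-+\rho,\ q_0,\ q_+)\ \text{ under }\tilde\nu.$$
Put $\kappa_\pm=q_\pm/(q_\pm+\rho)$, so that $\kappa_+=\kappa^+(b)$ and $\kappa_-=\kappa^-(a)$. Define the weighted geometric and harmonic means
$$g_-=q_-^s(q_-+\rho)^{1-s},\qquad g_+=(q_++\rho)^sq_+^{1-s},$$
$$\frac1{h_-}=\frac s{q_-}+\frac{1-s}{q_-+\rho},\qquad \frac1{h_+}=\frac s{q_++\rho}+\frac{1-s}{q_+},$$
and the moments $M_l=h_-a^l+h_+b^l+\int_{a\le\Lambda\le b}\Lambda^l\,d\tilde\nu$. Finally, let
$$I=-\log Z-s(1-s)\rho(b-a),$$
$$B_m=\frac{(p^+)^s(p^-)^{1-s}}{s(1-s)}\,\frac{e^{-mI}}{\sqrt{2\pi m}},\qquad K=\sqrt{\frac{h_-h_+}{g_-g_+\,(M_0M_2-M_1^2)}}.$$
All these quantities are evaluated at the exact value $\rho=2n/m$.

*Theorem 1:* Under (H1), for every admissible sequence, $P_e^*\ge(1-o(1))KB_m$.

*Theorem 2:* Let
$$T(y')=\sup_{0\le c<\lambda_+}\ \inf_{\lambda_-<c'\le0}\left\{\sum_{i=1}^m[\Lambda(y_i')]_{c'}^{c}-n(c+c')+2n\log\frac{G^+(c)}{G^-(c')}\right\},\tag{3}$$
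and let $f_\star(y')=1$ if and only if
$$T(y')\ge\tau,\qquad\tau=\log\frac{p^-}{p^+}+\frac12\log\frac{\kappa_-}{\kappa_+}.$$
Under (H1), for every admissible sequence, $P_e(f_\star)\le(1+o(1))KB_m$.

Together the two theorems give our main result.

*Corollary 1:* Under (H1), for every admissible sequence,
$$P_e^*\sim P_e(f_\star)\sim KB_m.$$

*Remark 2:* Since $[x]_{c'}^c=[x]_{c'}^0+[x]_0^c$, computing (3) takes two separate scalar optimizations. The proof shows that they add to the clipped sum a quadratic function of the numbers of high and low measurements. On the samples that dominate the error, the attacker can equalize the means of these counts under the two hypotheses, but not their variances. The detector uses this remaining information.

### A. Preliminaries

Exchanging the hypotheses replaces $(\Lambda,s,a,b)$ by $(-\Lambda,1-s,-b,-a)$. Every statement about one tail or one type of error thus has a *mirror image*, which we do not prove separately.

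It suffices to prove each asymptotic claim along subsequences on which $\rho,s,a,b$ converge, with infinite limits allowed for $a$ and $b$. We fix such a subsequence. For each $l$ we have $|\psi|^le^{s\psi}\le C(1+e^\Lambda)$. By dominated convergence and its mirror image, the tilted measures converge in total variation and the moments of $\psi$ converge. Also, $q_0$ and $\kappa_\pm$ have positive limits.

Define $J(c)$ and $c(t)$ by
$$J(c)=-r(\log G^+)'(c)=\frac{r\kappa^+(c)}{1-\kappa^+(c)},\qquad G^+(c(t))=e^{-t/\sqrt r}G^+(b).$$
Then
$$J(b)=mq_+,\qquad \frac{dc}{dt}=\frac{\sqrt r}{J(c)},\qquad \nu(\Lambda>c)=\frac{e^{-c}G^+(c)J(c)}r.\tag{4}$$
Uniformly for bounded $t$, we have $\kappa^+(c(t))-\kappa_+\to0$. This follows from continuity if $\lim\rho>0$, and from (H2) if $\rho\to0$. Admissibility and (4) leave two cases, in which the estimates are uniform for bounded $t$.

- *Case I:* $\kappa_+\to1$. Then $c(t)-b=o(r^{-1/2})$.
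- *Case II:* $\lim\kappa_+<1$. Then $r\to\infty$, $J(c(t))\sim mq_+\asymp r$, and
$$c(t)-b=\frac{1-\kappa_+}{\kappa_+}\frac t{\sqrt r}+o(r^{-1/2}),\qquad \nu(\Lambda>c(t))\sim\nu(\Lambda>b).\tag{5}$$

In both cases $mq_+\to\infty$. Likewise $mq_-\to\infty$.

By (1) and (2), $\psi$ has mean $s\rho(b-a)$ under $\tilde\mu$ and $-(1-s)\rho(b-a)$ under $\tilde\nu$. Let $S$ be $\sum_i\psi(y_i)$ minus its mean under the tilted measure in use. Then
$$d\mu^m=e^{-mI+(1-s)S}d\tilde\mu^m,\qquad d\nu^m=e^{-mI-sS}d\tilde\nu^m.\tag{6}$$

Let $N^+(c)$ be the number of $\Lambda_i>c$, reduced by $r$ when we work under $\tilde\mu^m$. Let $N^-(c')$ be the number of $\Lambda_i<c'$, reduced by $r$ when we work under $\tilde\nu^m$. The variables
$$\xi_-=\frac{N^-(a)-mq_-}{\sqrt{mq_-}},\qquad \xi_+=\frac{N^+(b)-mq_+}{\sqrt{mq_+}}$$
are centered under both measures. Let $\phi_\mu$ and $\phi_\nu$ be the centered normal densities with the covariance of $(S/\sqrt m,\xi_-,\xi_+)$ under $\tilde\mu^m$ and $\tilde\nu^m$.

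Write $\varphi_w$ for the $N(0,w)$ density. Let $\bar\Lambda$ and $\sigma^2$ be the tilted mean and variance of $\Lambda$ given the middle class. With $u=\sqrt{q_-}\xi_-$ and $v=\sqrt{q_+}\xi_+$,
$$\begin{aligned}\phi_\mu(x,\xi)={}&\sqrt{2\pi q_-q_+}\;\varphi_{q_-}(u)\,\varphi_{q_++\rho}(v)\,\varphi_{q_0}(u+v)\\&\times\varphi_{q_0\sigma^2}\big(x-(a-\bar\Lambda)u-(b-\bar\Lambda)v\big).\end{aligned}\tag{7}$$
For $\phi_\nu$, the first two variances become $q_-+\rho$ and $q_+$. Both densities have nondegenerate limits. By Lindeberg's theorem these limits give the limit laws of $(S/\sqrt m,\xi)$. From (7),
$$\frac{\phi_\mu}{\phi_\nu}=\sqrt{\frac{\kappa_+}{\kappa_-}}\,e^{\gamma(\xi)},\qquad \gamma(\xi)=\frac{1-\kappa_+}2\xi_+^2-\frac{1-\kappa_-}2\xi_-^2.\tag{8}$$
Moreover,
$$\int\phi_\mu(0,\xi)^s\phi_\nu(0,\xi)^{1-s}d\xi=\frac K{\sqrt{2\pi}}.\tag{9}$$
Indeed, taking the geometric mean replaces the first two normal factors of (7) by $\sqrt{h_-/g_-}\,\varphi_{h_-}(u)$ and $\sqrt{h_+/g_+}\,\varphi_{h_+}(v)$. The integral over $(u,v)$ of the four normal factors is the density at the origin of
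$$(U_1+U_2+U_3,\ \ aU_1+bU_2+\bar\Lambda U_3+U_4),$$
where the $U_i$ are independent centered normals with variances $h_-,h_+,q_0,q_0\sigma^2$. The covariance matrix of this vector has determinant $M_0M_2-M_1^2$, which gives (9).

We use Stone's theorem in its uniform version [11], [12, Sec. 8.7].

*Lemma 2:* Let $\Sigma$ be a sum of $N$ centered i.i.d. variables whose law may depend on $N$. Suppose that these laws have bounded third absolute moments and converge weakly to a nonlattice law of variance $w$. Then for fixed $\ell>0$, uniformly in $x$,
$$\sqrt N\Pr(x\le\Sigma<x+\ell)=\ell\,\varphi_w(x/\sqrt N)+o(1).$$

Summing over short intervals gives, uniformly in $x$ and for $\lambda$ in compact subsets of $(0,\infty)$,
$$\sqrt N\,E\big[e^{-\lambda(\Sigma-x)};\ \Sigma\ge x\big]=\lambda^{-1}\varphi_w(x/\sqrt N)+o(1).\tag{10}$$
In every application below, (H1) makes the limit law nonlattice.

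### B. Proof of Theorem 1

We first show that the attacker can hide everything about the high measurements except their number. Let $\mu_b$ and $\nu_b$ be $\mu$ and $\nu$ conditioned on $\{\Lambda>b\}$.

*Lemma 3:* Fix $R$. Uniformly for $|j-mq_+|\le R\sqrt{mq_+}$, a sample from $\mu_b^{\,j+r}$ and a sample from $\nu_b^{\,j}$ can be coupled so that the first contains the second with probability $1-o(1)$.

*Proof of Lemma 3:* Fix $t>R$ and put $c=c(t)$. Retain each point of the first sample independently with probability $\min(1,e^{c-\Lambda})$. Given which points are retained, they are i.i.d. with a law $\nu'$ whose density with respect to $\nu_b$ is proportional to $W=e^{\min(\Lambda,c)-b}$.

Since $(mq_++r)(1-\kappa_+)=r$, the number of discarded points is binomial with mean
$$(j+r)(1-\kappa_+)e^{-t/\sqrt r}\le(r+R\sqrt r)e^{-t/\sqrt r}\le re^{-x},\qquad x=\frac{t-R}{\sqrt r}.$$
By Chebyshev's inequality it exceeds $r$ with probability at most
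$$\frac{e^{-x}}{r(1-e^{-x})^2}\le\frac1{(t-R)^2}.$$
Take the first $j$ retained points, or fresh points from $\nu'$ if there are too few. This gives a sample from $(\nu')^j$ that lies in the first sample with probability at least $1-(t-R)^{-2}$.

As $W\ge1$, we have $D(\nu'\|\nu_b)\le\operatorname{Var}_{\nu_b}W$, where $D$ is relative entropy. We claim that $j\operatorname{Var}W\to0$. In Case I, use
$$EW-1=\frac{G^+(b)-G^+(c)}{e^b\nu(\Lambda>b)}\le\frac{t\sqrt r}{mq_+},\qquad \operatorname{Var}W\le(e^{c-b}-1)(EW-1).$$
In Case II, use (5) and $\operatorname{Var}W\le(e^{c-b}-1)^2\nu_b(\Lambda\le c)$.

By Pinsker's inequality, $(\nu')^j$ and $\nu_b^{\,j}$ are at total variation distance $o(1)$. Since $t$ is arbitrary, the lemma follows. ■

*Proof of Theorem 1:* If $x$ and $y$ differ in at most $r$ entries, the attacker can move both to one common vector. Hence $x\notin Y^+(f)$ or $y\notin Y^-(f)$. It follows that $P_e^*$ is at least the mass of any measure on such pairs whose marginals are dominated by $p^+\mu^m$ and $p^-\nu^m$. We construct one.

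Fix $R$. Consider values $(i,j)$ of $(N^-(a),N^+(b))$ for which $|\xi_\pm|\le R$. These values mean that:

- the $\mu$-sample has $i$ low and $j+r$ high points;
- the $\nu$-sample has $i+r$ low and $j$ high points.

Let $\pi_\mu$ and $\pi_\nu$ be the tilted probabilities of these two events. Given the events, the middle points have the same tilted law in both samples, and $S$ is the same function of them.

Draw common middle points from this law, weighted by
$$e^{-mI}\min\{p^+\pi_\mu e^{(1-s)S},\ p^-\pi_\nu e^{-sS}\}.\tag{11}$$
Independently, couple the high points by Lemma 3 and the low points by its mirror image. Keep only the outcomes in which both inclusions hold. The two samples then share $m-r$ points. Align these points and apply one uniform random permutation to both vectors.

By (6), the marginals are dominated by $p^+\mu^m$ and $p^-\nu^m$ restricted to the two events. Different pairs $(i,j)$ give disjoint events, so we may add the resulting measures.

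By Stirling's formula, $m\sqrt{q_-q_+}\,\pi_\mu$ is asymptotic to the first line of (7), uniformly for $|\xi_\pm|\le R$. The same holds for $\pi_\nu$ and $\phi_\nu$. In particular $x_0=\log(p^-\pi_\nu/p^+\pi_\mu)$ is bounded. The minimum in (11) equals
$$(p^+\pi_\mu)^s(p^-\pi_\nu)^{1-s}\min\{e^{(1-s)(S-x_0)},e^{-s(S-x_0)}\}.$$
Apply (10) to the middle points, on each side of $x_0$. The expectation of the last minimum is then asymptotic to the second line of (7) at $x=0$, divided by $s(1-s)\sqrt m$. Summing over $(i,j)$ gives a Riemann sum, so
$$P_e^*\ge(1-o(1))\sqrt{2\pi}\,B_m\int_{|\xi_\pm|\le R}\phi_\mu(0,\xi)^s\phi_\nu(0,\xi)^{1-s}d\xi.$$
Let $R\to\infty$ and use (9). ■

### C. Proof of Theorem 2

The gain from moving the upper clipping level from $b$ to $c$ is
$$\Gamma^+(c)=\int_b^c\big(N^+(x)-J(x)\big)\,dx,\qquad 0\le c<\lambda_+.$$
Let $\Gamma^-(c')$ be its mirror image. Fix $c_0>0$ smaller than the limits of $b$ and $-a$. The following lemma is proved in the appendix.

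*Lemma 4:* Under both tilted measures,
$$\sup_{c\ge c_0}\Gamma^+(c)\ge\tfrac12(1-\kappa_+)\xi_+^2-o_P(1).$$
Under $\tilde\nu^m$,
$$\sup_{c\ge0}\Gamma^+(c)=\tfrac12(1-\kappa_+)\xi_+^2+o_P(1),\qquad E\sup_{c\ge0}e^{\Gamma^+(c)}=O(1).$$

*Proof of Theorem 2:* Suppose $\theta=-1$. An attack raises the sum in (3) by at most $n(c-c')$. The expression in braces is therefore at most
$$\sum_i[\Lambda_i]_{c'}^c-rc'+r\log\frac{G^+(c)}{G^-(c')}=S+\Gamma^+(c)-\Gamma^-(c').$$
This identity holds at $(c',c)=(a,b)$ by (1), and the two sides have the same derivatives almost everywhere. Thus $T(y')\le S+\Gamma$, where
$$\Gamma=\sup_{c\ge0}\Gamma^+(c)-\min\Big\{\sup_{c'\le-c_0}\Gamma^-(c'),\ \tfrac12(1-\kappa_-)\xi_-^2\Big\}.$$
Work under $\tilde\nu^m$. Lemma 4 and its mirror image give $\Gamma=\gamma(\xi)+o_P(1)$. The subtracted term is nonnegative, so $Ee^\Gamma=O(1)$. By (6), the false alarm probability is at most
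$$e^{-mI}E[e^{-sS};\ S+\Gamma\ge\tau].$$

Let $\mathcal F$ record which $\Lambda_i$ lie in $(-c_0,0)$, together with the values of all the others. Both $\Gamma$ and $\xi$ are $\mathcal F$-measurable. Put $V=E[S\mid\mathcal F]$, and let $w>0$ be the limiting variance of $(S-V)/\sqrt m$.

Given $\mathcal F$, the variable $S-V$ is a centered i.i.d. sum. Its number of terms is within $m^{2/3}$ of its mean, except with probability at most $2e^{-2m^{1/3}}$. By Hölder's inequality and $Ee^\Gamma=O(1)$, the exceptional event contributes $o(m^{-1/2})$ to the expectation. Outside it, (10) gives
$$\sqrt m\,E[e^{-sS};S+\Gamma\ge\tau\mid\mathcal F]=e^{s(\Gamma-\tau)}\left[\frac1s\,\varphi_w\Big(\frac{\tau-\Gamma-V}{\sqrt m}\Big)+o(1)\right],$$
with a uniform error term.

The variables $e^{s\Gamma}$ are uniformly integrable, because $s$ stays away from $1$. In the joint central limit, $(S-V)/\sqrt m$ is $N(0,w)$ and independent of $(V/\sqrt m,\xi)$. Taking expectations therefore yields
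$$\sqrt m\,E[e^{-sS};S+\Gamma\ge\tau]=\frac{e^{-s\tau}}s\int e^{s\gamma(\xi)}\phi_\nu(0,\xi)\,d\xi+o(1).$$
By (8), (9) and the choice of $\tau$, the main term is $(p^+/p^-)^sK/(s\sqrt{2\pi})$.

False alarms thus contribute at most $(1-s+o(1))KB_m$ to $P_e(f_\star)$. By the mirror argument, misses contribute at most $(s+o(1))KB_m$. ■

## IV. Additive Detectors

Call a detector *additive* if it decides $1$ exactly when $\sum_ig(y_i')\ge\tau'$. The Borel function $g:\mathbb R\to\mathbb R$ and the threshold $\tau'$ may depend on $m$ and $n$. This class contains Huber's test for every choice of fixed clipping levels.

Let $\sigma_\mu^2$ and $\sigma_\nu^2$ be the variances of $\psi$ under $\tilde\mu$ and $\tilde\nu$, and put
$$K_0=\sigma_\mu^{-s}\sigma_\nu^{-(1-s)}.$$

*Theorem 3:* Assume (H1) and let $n(m)$ be admissible.

1. With $g=\psi$ and a suitable threshold, $P_e\le(1+o(1))K_0B_m$.
2. In case (a), every sequence of additive detectors has $P_e\ge(1-o(1))K_0B_m$, and $\liminf K_0/K>1$. Hence no such sequence is sharply optimal.
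3. In case (c) with $n=o(m)$, $K_0/K\to1$. Hence the detector of part 1 is sharply optimal.

To handle arbitrary scores we need one more local limit statement, also proved in the appendix.

*Lemma 5:* In case (a), work under $\tilde\mu^m$. Let $Y=\sum_i\chi_m(y_i)$ be centered, uncorrelated with $S$, and of bounded variance, and suppose that it converges in law to $Y_\infty$. Then $\sqrt{2\pi m}\,\sigma_\mu\Pr((S,Y)\in\cdot)$ converges vaguely to the product of Lebesgue measure and the law of $Y_\infty$.

*Proof of Theorem 3:* The two tilted means of $\sum_i\psi(y_i)$ differ by $2n(b-a)$, and an attack moves this sum by at most $n(b-a)$. Place the threshold at their midpoint plus $t$. A miss then requires $S<t$ and a false alarm requires $S\ge t$. By (6) and (10), for bounded $t$, the quantity $\sqrt{2\pi m}\,e^{mI}P_e$ is at most $o(1)$ plus
$$\frac{p^+e^{(1-s)t}}{(1-s)\sigma_\mu}+\frac{p^-e^{-st}}{s\,\sigma_\nu}.\tag{12}$$
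The minimum of (12) is attained at $e^t=p^-\sigma_\mu/(p^+\sigma_\nu)$ and equals $(p^+)^s(p^-)^{1-s}K_0/(s(1-s))$. This proves part 1.

Hölder's inequality applied to (9) gives $K\le K_0$. By (8), equality holds in the limit exactly when both $\kappa_\pm\to1$. This proves part 3 and the inequality $\liminf K_0/K>1$ in case (a).

It remains to bound an arbitrary additive detector in case (a). If $g$ is constant or unbounded, one of $Y^\pm(f)$ is empty. Otherwise, rescale so that $\inf g=a$ and $\sup g=b$. Write $\tilde\mu-\tilde\nu=\rho(\omega_+-\omega_-)$, where $\omega_+$ and $\omega_-$ are probability measures on the high and low classes. Put
$$\epsilon_+=\int(b-g)\,d\omega_+,\qquad \epsilon_-=\int(g-a)\,d\omega_-.$$

Since $\rho\,\omega_+\le\tilde\mu$, we may regard each point of a $\tilde\mu$-sample as drawn from $\omega_+$ with probability $\rho$. Consider those among these points for which $b-g\le4\epsilon_+$. By Markov's inequality their expected number is at least $1.5n$. By Hoeffding's inequality, outside an event of exponentially small probability, there are at least $1.4n$ of them and their values of $b-g$ total at most $2.1n\epsilon_+$.

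By replacing the $n$ of them with the largest scores, the attacker can lower the sum by any amount less than $n(b-a)-1.5n\epsilon_+$. The mirror statement holds under $\tilde\nu$.

Let $\Sigma$ be the centered sum of scores. Outside the exceptional events, the attacker forces a miss if $\Sigma<t^+$ and a false alarm if $\Sigma>t^-$, where
$$t^+=\tau'-m\!\int\! g\,d\tilde\mu+n(b-a)-1.5n\epsilon_+,$$
$$t^-=\tau'-m\!\int\! g\,d\tilde\nu-n(b-a)+1.5n\epsilon_-.$$
Subtracting,
$$t^+-t^-=\tfrac n2(\epsilon_++\epsilon_-)\ge0.\tag{13}$$
For every $R$, the miss probability multiplied by $\sqrt{2\pi m}\,e^{mI}$ is at least
$$\sqrt{2\pi m}\,E_{\tilde\mu}\big[e^{(1-s)S};\ |S|<R,\ \Sigma<t^+\big]-o(1).\tag{14}$$

Under $\tilde\mu^m$ write $\Sigma=\beta S+Y$, with $Y$ uncorrelated with $S$. The coefficient $\beta$ and the summands of $Y$ are bounded. Pass to a subsequence on which $t^\pm$ and $\operatorname{Var}Y$ have limits, possibly infinite. If the variance is bounded, we may assume that $Y$ converges in law to some $Y_\infty$, which has mean zero. Otherwise $Y/\sqrt{\operatorname{Var}Y}$ is asymptotically standard normal.

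Suppose that $t^+\to\infty$, or that $t^+$ is bounded and $\operatorname{Var}Y\to\infty$. Apply Lemma 5 to $Y$ or to $Y/\sqrt{\operatorname{Var}Y}$. The lower limit of (14) is at least a fixed positive multiple of $\int_{-R}^Re^{(1-s)x}dx$. As $R$ is arbitrary, $P_e/B_m\to\infty$. The mirror argument applies to $t^-$.

By (13), the only remaining case is that $t^+$, $t^-$ and both residual variances are bounded. Then $\epsilon_\pm\to0$, and $g-\beta\psi$ has vanishing variance under $\tilde\mu$. The measures $\omega_\pm$ converge in total variation to limits that are absolutely continuous with respect to the limit of $\tilde\mu$. Hence
$$(1-\beta)(b-a)-\epsilon_+-\epsilon_-=\int(g-\beta\psi)\,d(\omega_+-\omega_-)\to0,$$
so $\beta\to1$. Apply Lemma 5 to (14) and let $R\to\infty$. With all parameters at their limits, the normalized miss probability has lower limit at least
$$\frac{e^{(1-s)t^+}}{(1-s)\sigma_\mu}\,Ee^{-(1-s)Y_\infty}\ge\frac{e^{(1-s)t^+}}{(1-s)\sigma_\mu},$$
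by Jensen's inequality. The mirror bound for false alarms is $e^{-st^-}/(s\sigma_\nu)$. Since $t^-\le t^+$, the weighted total is at least (12) at $t=t^+$. This proves part 2. ■

## V. I.I.D. Gaussian Case

Let $y_i=A\theta+v_i$, where $A>0$ and the $v_i$ are independent standard normal variables. Let $\varphi$ be their density and $Q$ their tail function. Here $\Lambda(y)=2Ay$ and case (c) applies.

By symmetry $s=1/2$ and $b=-a=2Au$ for some $u>0$. The definitions of Section III become
$$e^{A^2/2}Z=1+2\int_u^\infty\big(\cosh A(y-u)-1\big)\varphi(y)\,dy,\tag{15}$$
$$e^{A^2/2}\rho Z=2\int_u^\infty\sinh A(y-u)\,\varphi(y)\,dy,\qquad I=-\log Z-\rho Au.\tag{16}$$

### A. The Truncated Sum for $n=o(m)$

Let $f_0$ be the detector of [1]. It compares the sum of the middle $k=m-2n$ log-likelihood ratios with $\eta=\log(p^-/p^+)$. Let $P_0\sim2\sqrt{p^+p^-}\,Q(A\sqrt m)$ be the optimal probability of error without an attacker.

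*Theorem 4:* For Gaussian measurements with fixed $A$ and $1\le n=o(m)$,
$$\log\frac{P_e(f_0)}{P_e^*}=(1+o(1))\,\frac{A\,n\log\log(m/n)}{\sqrt{2\log(m/n)}}+o(1).\tag{17}$$
In this range, $f_0$ is sharply optimal if and only if $n=o(\sqrt{\log m}/\log\log m)$. For fixed $n$,
$$P_e^*\sim P_e(f_0)\sim P_0\,e^{2nA\sqrt{2\log m}}.$$

*Proof:* As $\rho\to0$ we have $u\to\infty$ and $K\to1/(2A)$. Equations (15) and (16) give $Q(u)\sim\rho u/(2A)$ and $e^{A^2/2}Z=1+O(\rho/u)$. By Corollary 1,
$$\log(P_e^*/P_0)=rAu+O(r/u)+o(1).\tag{18}$$
Define $u_0$ by $Q(u_0)=\rho$. We show that
$$\log(P_e(f_0)/P_0)=rAu_0+O(r/u_0)+o(1).\tag{19}$$

When $\theta=1$, the best attack on $f_0$ moves the $n$ largest measurements below all the others. So a miss occurs exactly when the sum $L$ of the $k$ smallest measurements is less than $\eta/(2A)$.

For the upper bound, use $L\ge\sum_i\min(y_i,u_0)-ru_0$ and tilt $\mu$ by $e^{-A\min(y,u_0)}$. The normalizing constant is $e^{-A^2/2}(1+O(\rho/u_0))$. The tilted law of $\min(y,u_0)$ tends to $N(0,1)$ with all its moments. By (10), the miss probability is at most
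$$(1+o(1))\,Q(A\sqrt m)\exp\big(\eta/2+rAu_0+O(r/u_0)\big).\tag{20}$$

For the lower bound, write $L=k\bar y-W$. Here $\bar y$ is the sample mean and $W$ is the sum of the $r$ largest residuals $y_i-\bar y$. These two variables are independent, so the miss probability equals $EQ(X)$, where
$$X=\sqrt m\Big(A-\frac{W+\eta/(2A)}k\Big).$$

The mean of $W$ is that of the sum of the $r$ largest $v_i$. We claim that it is $ru_0+O(r/u_0)$. It is at most $ru_0+mE(v_1-u_0)_+$, which gives one direction.

For the other, let $v^{(r)}$ be the $r$th largest $v_i$. For $0\le t\le u_0$ we have $Q(u_0-t)\ge\rho e^{tu_0/2}$. Chebyshev's inequality then gives $\Pr(v^{(r)}<u_0-t)\le4e^{-tu_0/2}$. For $x\ge0$ we have $\Pr(v^{(r)}<-x)\le\binom m{r-1}Q(x)^{m-r+1}$, whose integral is exponentially small in $m$. Hence $Ev^{(r)}\ge u_0-O(1/u_0)$, and the claim follows.

For large $m$, the variable $X$ is a 1-Lipschitz function of $(v_i)$ with mean asymptotic to $A\sqrt m$. By Gaussian concentration, $EX_+-EX$ is exponentially small. Since $Q$ is decreasing, and convex on $[0,\infty)$,
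$$EQ(X)\ge EQ(X_+)\ge Q(EX_+).$$
Now use $Q(x)\sim\varphi(x)/x$ and $r\rho u_0^2=o(r/u_0)$. This gives a lower bound of the form (20). False alarms are symmetric, with $-\eta$ in place of $\eta$, so (19) holds.

Finally, $u\sim u_0\sim\sqrt{2\log(m/n)}$ and $\log(Q(u)/Q(u_0))=\log u+O(1)$. Since $-(\log Q)'(x)\sim x$, we get $u_0-u\sim(\log u)/u$. Subtracting (18) from (19) proves (17).

The criterion on $n$ follows because $\log\log x/\sqrt{\log x}$ is eventually decreasing, and $\log(m/n)\sim\log m$ for $n\le\sqrt{\log m}$. For fixed $n$, both $u$ and $u_0$ equal $\sqrt{2\log m}+o(1)$. ■

### B. Additive Detectors for $n$ Proportional to $m$

By Corollary 1 and Theorem 3, the best additive detector loses the factor $K_0/K$ as $m\to\infty$. The loss is small at moderate amplitude. For $A=1$ and $u=1$, which corresponds to $n/m\approx0.093$, it is about $1.035$. It is not bounded in $A$.

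*Corollary 2:* For Gaussian measurements and fixed $\rho\in(0,1)$, as $A\to\infty$,
$$\log(K_0/K)=A^2/16+O(\log A).$$

*Proof:* Put $C=e^{A^2/2}Z$ and $q=q_+=q_-$. Then
$$Cq=e^{A^2/2+Au}Q(u+A),\quad C(q+\rho)=e^{A^2/2-Au}Q(u-A),\quad Cq_0=1-2Q(u).$$
By (15), $C\ge1$. Since $Cq\le Q(u)$, we also have $C(1-\rho)=C(q_0+2q)\le1$. Thus $C(q+\rho)\asymp1$, which forces $u=A/2+O(1/A)$.

It follows that $q\asymp e^{-A^2/8}/A$ and $h_\pm/g_\pm\asymp\sqrt q$. The quantities $\sigma_\mu$, $\sigma_\nu$ and $M_0M_2-M_1^2$ lie between a positive constant and a power of $A$. The definitions of $K$ and $K_0$ now give the result. ■

Table I collects the conclusions.

| Range of $n$ | Further assumption | Conclusion |
|---|---|---|
| $\liminf n/m>0$ | None | $f_\star$ is sharply optimal, and no additive detector is |
| $n\to\infty$ | (H2) | $f_\star$ is sharply optimal |
| $1\le n=o(m)$ | (H2) with limits one | $f_\star$ and the sum of $\psi$ are sharply optimal |
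| $1\le n=o(m)$ | Gaussian | $f_0$ is sharply optimal iff $n=o(\sqrt{\log m}/\log\log m)$ |

TABLE I. Sharp optimality under (H1) and $\limsup 2n/m<\Delta$.

## VI. Conclusion

For i.i.d. measurements satisfying (H1) and admissible numbers of corrupted sensors, we determined the optimal worst-case probability of error up to a factor $1+o(1)$. A clipped sum with data-dependent levels attains it. When a constant fraction of the sensors is corrupted, no additive detector does. For Gaussian measurements and $n=o(m)$, we found the exact range in which the truncated sum is sharply optimal.

The results do not cover log-likelihood ratios with atoms, non-identical sensors, the boundary $2n/m\to\Delta$, or bounded $n$ outside case (c).

## VII. Appendix

### A. Proof of Lemma 1

*Existence.* Fix $s\in[0,1]$. For $\zeta\in(0,\Delta]$, the equations $e^{-(1-s)b}G^+(b)=e^{sa}G^-(a)=\zeta$ determine $a\le0\le b$ uniquely and continuously. The interval $[a,b]$ shrinks to $\{0\}$ as $\zeta$ increases to $\Delta$. We have $Z=\zeta+C$, where
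$$C=\int\min\{e^{s\Lambda},\,e^{sb},\,e^{\Lambda-(1-s)a}\}\,d\nu\in[1-\Delta,1]$$
is nonincreasing in $\zeta$. So $\zeta/Z$ increases strictly from $0$ to $\Delta$. Hence (1) has a unique solution $(a,b)$, which is continuous in $s$.

The left side of (2) equals $-D(\tilde\mu\|\mu)<0$ at $s=0$ and $D(\tilde\nu\|\nu)>0$ at $s=1$. It therefore vanishes at some $s\in(0,1)$.

*Uniqueness.* At any solution, $D(\tilde\mu\|\mu)=D(\tilde\nu\|\nu)=I$, and $\tilde\mu,\tilde\nu$ are at total variation distance $\rho$. For any two laws $\mu',\nu'$ at distance at most $\rho$, we have $\int\psi\,d(\mu'-\nu')\le\rho(b-a)$. Consequently
$$sD(\mu'\|\mu)+(1-s)D(\nu'\|\nu)\ge I+sD(\mu'\|\tilde\mu)+(1-s)D(\nu'\|\tilde\nu).$$
Applying this to two solutions in both orders shows that their tilted pairs coincide. The pair determines $\psi=\log(d\tilde\nu/d\nu)-\log(d\tilde\mu/d\mu)$, and hence $a$, $b$ and $s$.

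*Limits.* If $s\to0$, dominated convergence gives $Z\to1$ and $s\int\max(\psi,0)\,d\tilde\nu\to0$, so $I\to0$. Pinsker's inequality then gives $\tilde\mu\to\mu$ and $\tilde\nu\to\nu$, so $\rho\to\Delta$.

If $b\to0$, then $\zeta\to\Delta$, $a\to0$ and $Z\to1$, so again $\rho\to\Delta$. Finally, $\zeta\asymp\rho$ and $e^{-b}G^+(b)\le\zeta\le G^+(b)$, so $b\to\lambda_+$ exactly when $\rho\to0$. The remaining claims are mirror images. ■

### B. Proof of Lemma 4

Write $c=c(t)$ and $z=e^{-t/\sqrt r}$, and restrict $t$ to values with $c(t)\ge0$.

*Step 1: a maximal inequality under $\tilde\nu^m$.* Let $W=e^{\min(\Lambda,c)-\min(\Lambda,b)}$ and $w=\int W\,d\tilde\nu$, so that
$$e^{\Gamma^+(c)}=z^r\prod_iW(y_i).$$
We have $W=1$ on $\{\Lambda\le0\}$. On $\{\Lambda>0\}$,
$$W\,d\tilde\nu=Z^{-1}e^{-(1-s)\psi}e^{\min(\Lambda,c)}d\nu.$$
Here $e^{-(1-s)\psi}\ge e^{-(1-s)b}$, with equality on the high class. Also
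$$\int\big(e^{\min(\Lambda,c)}-e^{\min(\Lambda,b)}\big)d\nu=G^+(b)-G^+(c).$$
The integrand is supported on the high class if $c\ge b$, and is nonpositive if $c\le b$. In both cases (1) gives $w\le1+\rho(1-z)$. Therefore
$$Ee^{\Gamma^+(c(t))}=z^rw^m\le(ze^{1-z})^r\le H(t),\qquad H(t)=e^{-\min(t^2,|t|)/3},\tag{21}$$
where we used $e^{-x}-1+x\ge\min(x^2,|x|)/3$.

Under the product of the laws $W\,d\tilde\nu/w$, the count $N^+(c)$ is binomial. By (1) and (4):

- for $c\ge b$, its mean equals $zJ(c)/w\le J(c)$;
- for $c\le b$, its mean is at least $zJ(c)/w\ge J(c)$.

Compare it stochastically with a binomial variable of mean $J=J(c)$, or use the variance directly in the first case. Under this product law, the expectation of $(N^+-J)_+$ for $c\ge b$, and of $(J-N^+)_+$ for $c\le b$, is at most $\min(J,\sqrt J)$.

The derivative of $e^{\Gamma^+}$ is $e^{\Gamma^+}(N^+-J)$. Integrate its increases outward from $c(R)$ and $c(-R)$, and use (4) and (21). For fixed $R\ge0$ and large $m$,
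$$E\sup_{|t|\ge R}e^{\Gamma^+(c(t))}\le E\max_\pm e^{\Gamma^+(c(\pm R))}+\int_{|t|\ge R}H(t)\min\Big\{\sqrt r,\sqrt{r/J(c(t))}\Big\}dt.\tag{22}$$

The minimum in (22) is at most $C(1+|t|)$. Indeed, if $\rho\to0$, then (H2) bounds $r/J$ on $[0,\lambda_+)$. If $\lim\rho>0$, then $r/J$ is bounded for $t\le\sqrt r$, and $\sqrt r\le t$ otherwise.

Taking $R=0$ gives $E\sup e^{\Gamma^+}=O(1)$. By (21), the right side of (22) is also bounded, for large $m$, by a function of $R$ that tends to zero as $R\to\infty$.

*Step 2: Case I.* Here $r/J(c(t))\to0$ for each $t$. By (22) with $R=0$ and dominated convergence, $E\sup e^{\Gamma^+}\to1$. Since $\Gamma^+(b)=0$, the supremum of $\Gamma^+$ is $o_P(1)$ under $\tilde\nu^m$, and it is nonnegative under both measures. As $(1-\kappa_+)\xi_+^2=o_P(1)$, the lemma follows.

*Step 3: Case II.* Let $|t|\le R$, and work under either tilted measure. On the strip where $\Lambda$ lies between $b$ and $c$, both tilted densities with respect to $\nu$ equal $Z^{-1}e^{sb}(1+O(r^{-1/2}))$. By (5), the number of points in the strip has mean $o(r)$, and hence variance $o(r)$. Using (1), (4) and (5),
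$$\begin{aligned}EN^+(c)&=\frac{me^{sb}}Z\,\nu(\Lambda>c)+o(\sqrt r)=ze^{b-c}J(c)+o(\sqrt r)\\&=J(c)\Big(1-\frac t{\kappa_+\sqrt r}\Big)+o(\sqrt r).\end{aligned}$$
Moreover, $N^+(c)-EN^+(c)$ differs from $\xi_+\sqrt{mq_+}$ by $o(\sqrt r)$ in $L^1$, uniformly in $t$. Multiply by $dc/dt=\sqrt r/J(c)$ and integrate:
$$\sup_{|t|\le R}\left|\Gamma^+(c(t))-\xi_+t\sqrt{\frac{1-\kappa_+}{\kappa_+}}+\frac{t^2}{2\kappa_+}\right|=o_P(1).$$
The approximating parabola has maximum $\frac12(1-\kappa_+)\xi_+^2$. Its maximizer $t=\xi_+\sqrt{\kappa_+(1-\kappa_+)}$ is bounded in probability, and $c(-R)>c_0$ for large $m$. This proves the lower bound under both measures.

Under $\tilde\nu^m$, Markov's inequality and (22) show that $\Gamma^+(c(t))<0$ for all $|t|\ge R$, with probability arbitrarily close to one when $R$ is large. This proves the matching upper bound. ■

### C. Proof of Lemma 5

We follow the Fourier method of [15, Ch. 10]. Let $X_1$ and $Y_1$ be the first summands of $S$ and $Y$, and put $F(u,w)=Ee^{iuX_1+iwY_1}$. The variable $X_1$ is bounded, $EY_1=EX_1Y_1=0$, and $EY_1^2=O(1/m)$. Taylor expansion gives, for fixed $w$ and bounded $u$,
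$$F(u,w)-F(u,0)F(0,w)=O\big(u^2m^{-1/2}+|u|/m\big).$$
It follows that $F(u/\sqrt m,w)^m\to e^{-\sigma_\mu^2u^2/2}Ee^{iwY_\infty}$, with $\sigma_\mu$ at its limit.

The limit law of $X_1$ is nonlattice. Hence on each bounded interval $|F(u,0)|\le1-\delta u^2$ for some $\delta>0$ and all large $m$. On that interval $|F(u,w)|^m\le Ce^{-\delta mu^2/2}$.

Let $h$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence give
$$\sqrt{2\pi m}\,\sigma_\mu E\big[h(S)e^{iwY}\big]\to\int h(x)\,dx\cdot Ee^{iwY_\infty}.$$
Take $h(x)=h_0(x)e^{iw'x}$, where $h_0$ is a strictly positive function of this kind, such as the sum of two Fejér kernels of incommensurable widths. By Lévy's continuity theorem, the measures weighted by $h_0$ converge weakly. Dividing by $h_0$ gives the vague convergence. ■

## References

[1] Y. Mo, J. P. Hespanha, and B. Sinopoli, "Resilient detection in the presence of integrity attacks," *IEEE Transactions on Signal Processing*, vol. 62, no. 1, 2014.

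[2] P. J. Huber, "A robust version of the probability ratio test," *Annals of Mathematical Statistics*, vol. 36, no. 6, pp. 1753–1758, 1965.

[3] P. J. Huber and V. Strassen, "Minimax tests and the Neyman–Pearson lemma for capacities," *Annals of Statistics*, vol. 1, no. 2, pp. 251–263, 1973.

[4] X. Ren, J. Yan, and Y. Mo, "Binary hypothesis testing with Byzantine sensors: Fundamental tradeoff between security and efficiency," *IEEE Transactions on Signal Processing*, vol. 66, no. 6, 2018.

[5] M. Barni and B. Tondi, "Source distinguishability under distortion-limited attack: An optimal transport perspective," *IEEE Transactions on Information Forensics and Security*, vol. 11, no. 10, 2016.

[6] M. Managoli, K. R. Sahasranand, and V. M. Prabhakaran, "Robust hypothesis testing with abstention," arXiv:2501.12938, 2025.

[7] L. Yu, "Asymptotics for Strassen's optimal transport problem," arXiv:1912.02051, 2019.

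[8] P. Delgosha, H. Hassani, and R. Pedarsani, "Binary classification under $\ell_0$ attacks for general noise distribution," arXiv:2203.04855, 2022.

[9] S. Vallinayagam, A. Pensia, and V. Jog, "On the sample complexity of robust binary hypothesis testing," arXiv:2605.24741, 2026.

[10] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Annals of Mathematical Statistics*, vol. 31, no. 4, pp. 1015–1027, 1960.

[11] C. Stone, "On local and ratio limit theorems," in *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 2, part 2, 1967.

[12] A. A. Borovkov, *Probability Theory*. Springer, 2013.

[13] V. Strassen, "The existence of probability measures with given marginals," *Annals of Mathematical Statistics*, vol. 36, no. 2, pp. 423–439, 1965.

[14] A. N. Bhagoji, D. Cullina, and P. Mittal, "Lower bounds on adversarial robustness from optimal transport," in *Advances in Neural Information Processing Systems*, 2019.

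[15] L. Breiman, *Probability*. Addison-Wesley, 1968.
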